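\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\zb}{\mathbf z}
\newcommand{\wb}{\mathbf w}
\newcommand{\fb}{\mathbf f}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Kb}{\mathbf K}
\newcommand{\ph}{\boldsymbol\varphi}
\newcommand{\Ac}{A_{\mathrm c}}
\newcommand{\wh}{\widehat}
\newcommand{\Ucal}{\mathcal U}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of Local Input-to-State Stability of Unconstrained MPC based CAV Platooning under Small Drag and Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drag and friction make the model predictive control (MPC) of a vehicle platoon a nonconvex problem with a nonlinear, time-varying closed loop. Shen, Kammara and Du proved that, without state and control constraints, this closed loop is locally input-to-state stable for all small drag and friction coefficients, provided that its linear counterpart is Schur stable. Their proof uses a global implicit function theorem, stability theory for linear time-varying systems, and two Lyapunov theorems. This paper gives a self-contained proof that consists of one estimate for a polynomial and one induction, and that treats all horizons together. Under the same hypotheses, the proof yields exponential decay and a linear gain. It also allows any prescribed bounds on the initial error and on the leader's acceleration, if the coefficients are small enough in terms of these bounds. Separately, for diagonal weights, the Schur stability hypothesis is shown to hold exactly when every spacing error is penalized at some step of the horizon.
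\end{abstract}

\section{Introduction}

Platoon centered control of connected and autonomous vehicles (CAVs) chooses the inputs of all vehicles together, so as to keep spacings and speeds steady behind an uncontrolled leader. Gong, Shen and Du \cite{GSD16} developed a model predictive control (MPC) scheme of this kind for linear vehicle dynamics. Shen, Kammara and Du treated a general prediction horizon $p$ in \cite{SKDlin}, and added aerodynamic drag and rolling friction in \cite{SKD}. In the latter setting the MPC problem is nonconvex for $p\ge2$, and no formula for the feedback law is available.

The main theorem of \cite{SKD} is its Theorem~6.4.\footnote{All numbering and comparisons refer to the arXiv versions of \cite{SKDlin,SKD}.} It concerns the constraint free closed loop. If this loop is Schur stable when the vector $\ph$ of drag and friction coefficients is zero, the theorem asserts that it is locally input-to-state stable (ISS) for all small $\ph$ and small leader accelerations. The proof in \cite{SKD}, which is the only one we know, has four stages. A variant of Ichiraku's global implicit function theorem \cite{Ichiraku} produces a smooth feedback law, which is then differentiated in $\ph$. A robustness theorem \cite{ZhouZhao} gives uniform exponential stability of a time-varying linear part. A converse Lyapunov theorem \cite{Rugh} supplies a time-varying quadratic Lyapunov function. Lastly, a local, time-varying version of the ISS-Lyapunov theorem of \cite{JiangWang} is applied. The case $p=1$ is argued separately.

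This paper shows that none of the four stages is needed. Its contributions are the following.
\begin{itemize}
\item[(1)] We give a short proof of the theorem, based on two observations. First, the stationarity equation of the MPC problem is polynomial, and it is linear when $\ph=0$. On bounded sets, this alone puts every stationary point within $O(\|\ph\|_\infty)$ of the linear feedback, so there is no need to know that the solution is unique or continuous. Second, all time variation outside the input carries a factor of $\ph$. Hence one fixed norm, adapted to the linear closed loop, controls the nonlinear one.

\item[(2)] The same proof gives more. The decay is exponential and the gain is linear, with constants that depend only on the linear closed loop. The bounds on the initial error and on the leader's acceleration may be arbitrary, although the admissible size of $\ph$ depends on them. Global minimizers are covered as well as the local ones used in \cite{SKD}.

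\item[(3)] Independently of this proof, we characterize the Schur stability hypothesis for diagonal weights and every $p$. Sufficient conditions were proved for $p\le3$ in \cite{SKDlin}, while \cite[Section~6.1]{SKD} relies on numerical evidence for longer horizons.
\end{itemize}

The model, the tracking coordinates, and the idea of comparing with $\ph=0$ are due to \cite{SKD}. The tools used here are classical. Estimating a perturbed solution from its optimality condition is basic to sensitivity analysis \cite{BonnansShapiro}. Adapted norms are standard in dynamical systems \cite{KatokHasselblatt}, and absorbing a small vanishing perturbation is the idea behind Lyapunov's indirect method \cite{BCS}. For ISS estimates obtained by iterating a dissipation inequality, see \cite{GeiselhartWirth,JiangWang}. A related perturbation analysis of MPC appears in \cite{LSD}; it assumes that the parameters do not move the equilibrium, whereas here they create an offset.

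Section~\ref{sect:model} describes the platoon and the MPC problem. Section~\ref{sect:stability} contains the entire proof of the stability theorem. Section~\ref{sect:further} gives two complements that this proof does not use, and Section~\ref{sect:conclusion} concludes.

\section{Vehicle Dynamics and Model Predictive Control}\label{sect:model}

This section recalls the setting of \cite[Section~6]{SKD}. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_Q^2:=x^TQx$.

\subsection{Vehicle Dynamics in Tracking Form}

Vehicle $0$ leads and vehicles $1,\dots,n$ follow. With sampling time $\tau>0$, the position $x_i$, speed $v_i$ and input $u_i$ obey
\[
 x_i(k+1)=x_i(k)+\tau v_i(k)+\tfrac{\tau^2}{2}a_i(k),\qquad
 v_i(k+1)=v_i(k)+\tau a_i(k),\qquad k\in\mathbb Z_+,
\]
where $a_i:=u_i-c_{2,i}v_i^2-c_{3,i}g$, the constant $g$ is the gravitational acceleration, and $c_{2,0}=c_{3,0}=0$. Put $\ph:=(c_{2,i},c_{3,i})_{i=1}^n\in\R^{2n}$. The leader's speed stays in a fixed bounded interval $[v_{\min},v_{\max}]$.

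Let $\Delta$ be the desired spacing. For $i=1,\dots,n$, set
\[
 z_i:=x_{i-1}-x_i-\Delta,\qquad z_i':=v_{i-1}-v_i,\qquad w_i:=u_{i-1}-u_i,
\]
and let $\zb:=(z,z')\in\R^{2n}$. Using $v_i=v_0-(z_1'+\dots+z_i')$, define $w_e$ and $h$ by
\begin{align}
 w_{e,i}(v_0)&:=(c_{2,i-1}-c_{2,i})v_0^2+(c_{3,i-1}-c_{3,i})g, \notag\\
 h_i(z',v_0)&:=c_{2,i-1}(v_0^2-v_{i-1}^2)-c_{2,i}(v_0^2-v_i^2). \label{eqn:h}
\end{align}
With $\wh w:=w-w_e(v_0)$ we have $a_{i-1}-a_i=\wh w_i+h_i$, and therefore
\begin{equation}\label{eqn:tracking}
 \zb(k+1)=A\zb(k)+B\big[\wh w(k)+h(z'(k),v_0(k))\big],\qquad
 A:=\begin{bmatrix}I_n&\tau I_n\\0&I_n\end{bmatrix},\quad
 B:=\begin{bmatrix}\frac{\tau^2}{2}I_n\\ \tau I_n\end{bmatrix}.
\end{equation}

\subsection{The MPC Problem}

Fix a horizon $p\in\mathbb N$. Given the current data $(\zb,v_0,u_0)$, the controller predicts the leader's speed by $v_0^{(s)}:=v_0+s\tau u_0$. A plan $\wb=(\wh w^{(0)},\dots,\wh w^{(p-1)})\in\R^{np}$ and these speeds generate predicted states $\zb^{(0)}=\zb,\zb^{(1)},\dots,\zb^{(p)}$ through (\ref{eqn:tracking}). The cost of the plan is
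\begin{equation}\label{eqn:J}
 J(\wb):=\frac12\sum_{s=1}^p\big\|\zb^{(s)}\big\|^2_{Q_s}
 +\frac{\tau^2}{2}\sum_{s=1}^p\big\|\wh w^{(s-1)}+w_e(v_0^{(s-1)})-u_0\mathbf e_1\big\|^2_{Q_{w,s}},
\end{equation}
where $Q_s:=\diag(Q_{z,s},Q_{z',s})$ and $\mathbf e_1:=(1,0,\dots,0)^T$. The following is assumed throughout; in \cite{SKD} the weights are also required to be diagonal.
\begin{itemize}
\item[$\bf A.1$] The $n\times n$ weights are symmetric. Each $Q_{z,s}$ and $Q_{z',s}$ is positive semidefinite (PSD), and each $Q_{w,s}$ is positive definite (PD).
\end{itemize}
Since $J$ is a composition of polynomial maps, it is a polynomial in $(\wb,\zb,v_0,u_0,\ph)$. Its derivatives below are taken with respect to $\wb$. As in \cite[Section~6]{SKD}, no state or control constraints are imposed.

\begin{definition}\label{def:solution}
Fix a bounded set $\Ucal\subset\R^{np}$. An \emph{MPC solution} is a plan $\wb_*$ that is either a global minimizer of $J$, or a point of $\Ucal$ with $\nabla J(\wb_*)=0$.
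\end{definition}

The second alternative includes the controller of \cite{SKD} for $p>1$, which is a local minimizer lying in a fixed compact set. At each time $k$ the controller picks any MPC solution $\wb_*(k)$ and applies $\wh w(k)=E\wb_*(k)$, where $E:=[\,I_n\ 0\ \cdots\ 0\,]$.

\section{Stability Analysis of the Closed Loop Dynamics}\label{sect:stability}

\subsection{The Closed Loop as a Perturbed Linear System}

If $\ph=0$, then $h$ and $w_e$ vanish and the predicted states are linear in $(\wb,\zb)$. Hence
\begin{equation}\label{eqn:linear}
 \nabla J(\wb)\big|_{\ph=0}=\Hb\wb+\mathbf G\zb-u_0\mathbf g
\end{equation}
for constant $\Hb$, $\mathbf G$ and $\mathbf g$, where $\Hb\succeq\tau^2\diag(Q_{w,1},\dots,Q_{w,p})$ is PD. The resulting control is $\Kb\zb+u_0\fb$ and the closed loop matrix is $\Ac$, where
\[
 \Kb:=-E\Hb^{-1}\mathbf G,\qquad \fb:=E\Hb^{-1}\mathbf g,\qquad \Ac:=A+B\Kb .
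\]
For general $\ph$ and any constant matrix $T\in\R^{n\times n}$, adding and subtracting terms in (\ref{eqn:tracking}) gives the closed loop system
\begin{equation}\label{eqn:closed}
 \zb(k+1)=\Ac\zb(k)+B\big[d(k)+T\,h(z'(k),v_0(k))\big],
\end{equation}
whose input $d(k)$ is the value at time $k$ of
\begin{equation}\label{eqn:d}
 d:=E\wb_*-\Kb\zb+(I_n-T)\,h(z',v_0).
\end{equation}

The matrix $T$ serves only to match the two forms of the closed loop used in \cite{SKD}.
\begin{itemize}
\item For $p>1$, take $T:=I_n$. Then $d$ is $u_0\fb$ plus the difference between the nonlinear and linear controls.
\item For $p=1$, take $T:=\tau^2\Hb^{-1}Q_{w,1}$. Stationarity reads $\Hb(\wb_*+h)+\mathbf G\zb=\tau^2Q_{w,1}(h+u_0\mathbf e_1-w_e)$, so $d=T(u_0\mathbf e_1-w_e)$.
\end{itemize}
With these choices, (\ref{eqn:closed}) and $d$ are the systems and the inputs in \cite[Theorem~6.4]{SKD} and its proof.\footnote{There $\fb$ is called $\mathbf d$, and $h$ is split as $v_0Dz'+\widetilde h(z')$. The formula printed for $D$ differs slightly from the linear part of (\ref{eqn:h}). Our proof covers either version, since it uses only that $h$ is a polynomial in which every monomial contains an entry of $\ph$ and an entry of $z'$.}

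\subsection{An Estimate for MPC Solutions}

The optimization problem enters the stability proof only through the next lemma, which rests on an elementary fact.
\begin{itemize}
\item[$(*)$] If a polynomial map vanishes whenever $\ph=0$, then each of its monomials contains an entry of $\ph$. Its norm on any bounded set is therefore at most a constant times $\|\ph\|_\infty$.
\end{itemize}

\begin{lemma}\label{lem:estimate}
Suppose $\bf A.1$ holds.
\begin{itemize}
\item[(i)] MPC solutions always exist. They are uniformly bounded as $(\zb,v_0,u_0,\ph)$ ranges over a bounded set.
\item[(ii)] For any $R,\nu>0$ there is $\kappa>0$ such that
\[
 \|T\,h(z',v_0)\|\le\kappa\|\ph\|_\infty\|\zb\|,\qquad
 \|d-u_0\fb\|\le\kappa\|\ph\|_\infty
\]
whenever $\|\zb\|\le R$, $v_0\in[v_{\min},v_{\max}]$, $|u_0|\le\nu$, $\|\ph\|_\infty\le1$, and $d$ is given by (\ref{eqn:d}) for an MPC solution $\wb_*$.
\end{itemize}
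\end{lemma}

\begin{proof}
(i) On a bounded set of $(\zb,v_0,u_0,\ph)$, formula (\ref{eqn:J}) and $\bf A.1$ give constants $c,C>0$ with $J(\wb)\ge c\|\wb\|^2-C$ and $J(0)\le C$. So global minimizers exist and satisfy $\|\wb_*\|^2\le2C/c$. All other MPC solutions lie in $\Ucal$.

(ii) By (\ref{eqn:h}), every monomial of $h$ contains an entry of $\ph$ and an entry of $z'$, which gives the first bound. For the second, consider the polynomial map
\[
 F(\wb,\zb,v_0,u_0,\ph):=E\wb-\Kb\zb-u_0\fb+(I_n-T)\,h(z',v_0)-E\Hb^{-1}\nabla J(\wb).
\]
By (\ref{eqn:linear}), $F$ vanishes whenever $\ph=0$. At an MPC solution we have $\nabla J=0$, so $F=d-u_0\fb$. The arguments of $F$ then lie in a bounded set by (i), and $(*)$ applies.
\end{proof}

\subsection{Local Input-to-state Stability}

We use the notion of \cite[Definition~6.1]{SKD}, with the usual comparison function classes $\mathcal K$ and $\mathcal{KL}$.

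\begin{definition}\label{def:ISS}
The system (\ref{eqn:closed}) is \emph{locally ISS} if there are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K$ such that
$\|\zb(k)\|\le\beta(\|\zb(0)\|,k)+\sigma\big(\sup_j\|d(j)\|\big)$ for all $k\in\mathbb Z_+$, whenever $\|\zb(0)\|$ and $\sup_j\|d(j)\|$ are below fixed positive thresholds.
\end{definition}

If $\Ac$ is Schur stable, i.e., its spectral radius is less than one, then its powers decay geometrically and we may define
\[
 M:=\sum_{j=0}^\infty\|\Ac^j\|\in[1,\infty),\qquad
 \lambda:=1-\frac1{2M}\in(0,1),\qquad
 \gamma:=2M^2\|B\| .
\]

\begin{theorem}\label{thm:main}
Fix $p\in\mathbb N$ and the bounded set $\Ucal$. Suppose $\bf A.1$ holds and $\Ac$ is Schur stable. Given any $r,\nu>0$, put $\delta:=(\|\fb\|+1)\nu$ and $R:=Mr+\gamma\delta$. Then there are $\mu,\kappa>0$ such that the following hold whenever $\|\ph\|_\infty\le\mu$, $\|\zb(0)\|\le r$, and $v_0(k)\in[v_{\min},v_{\max}]$ for all $k$.
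\begin{itemize}
\item[(i)] For every input sequence with $\sup_j\|d(j)\|\le\delta$, the solution of (\ref{eqn:closed}) satisfies
\begin{equation}\label{eqn:ISS}
 \|\zb(k)\|\le M\lambda^k\|\zb(0)\|+\gamma\sup_j\|d(j)\|\le R,\qquad\forall\,k\in\mathbb Z_+ .
\end{equation}
In particular, (\ref{eqn:closed}) is locally ISS, uniformly in $\ph$ and $v_0(\cdot)$.
\item[(ii)] If $|u_0(k)|\le\nu$ for all $k$, then for every choice of MPC solutions the input (\ref{eqn:d}) satisfies $\|d(k)\|\le\|\fb\|\,|u_0(k)|+\kappa\|\ph\|_\infty\le\delta$ for all $k$. Hence (\ref{eqn:ISS}) holds for the MPC closed loop, and
\begin{equation}\label{eqn:ISS_physical}
 \|\zb(k)\|\le M\lambda^k\|\zb(0)\|+\gamma\Big(\|\fb\|\sup_j|u_0(j)|+\kappa\|\ph\|_\infty\Big),\qquad\forall\,k\in\mathbb Z_+ .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:estimate} for these $R$ and $\nu$, and let
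\[
 \mu:=\min\Big\{1,\ \frac{\nu}{\kappa},\ \frac1{2M\|B\|\kappa}\Big\}.
\]
The function $V(\zb):=\sum_{j\ge0}\|\Ac^j\zb\|$ is a norm on $\R^{2n}$, and it satisfies
\[
 \|\zb\|\le V(\zb)\le M\|\zb\|,\qquad V(\Ac\zb)=V(\zb)-\|\zb\| .
\]
Let $m_0:=0$ and $m_k:=\max_{j<k}\|d(j)\|$ for $k\ge1$. In both cases (i) and (ii), we show by induction that
\begin{equation}\label{eqn:induction}
 m_k\le\delta\qquad\text{and}\qquad V(\zb(k))\le\lambda^kV(\zb(0))+\gamma m_k .
\end{equation}
This is clear for $k=0$. If it holds at $k$, then $\|\zb(k)\|\le Mr+\gamma\delta=R$, so Lemma~\ref{lem:estimate} applies at time $k$. In case (i), $\|d(k)\|\le\delta$ by assumption. In case (ii), the second bound of the lemma gives
\[
 \|d(k)\|\le\|\fb\|\,|u_0(k)|+\kappa\|\ph\|_\infty\le\delta .
\]
Thus $m_{k+1}\le\delta$. By (\ref{eqn:closed}), the triangle inequality, and the first bound of the lemma,
\begin{align*}
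 V(\zb(k+1))
 &\le V(\zb(k))-\|\zb(k)\|+M\|B\|\big(\|d(k)\|+\kappa\mu\|\zb(k)\|\big)\\
 &\le V(\zb(k))-\tfrac12\|\zb(k)\|+M\|B\|\,\|d(k)\|\\
 &\le\lambda V(\zb(k))+(1-\lambda)\gamma\,\|d(k)\|\\
 &\le\lambda^{k+1}V(\zb(0))+\gamma m_{k+1}.
\end{align*}
This proves (\ref{eqn:induction}) for all $k$. Both parts follow, since $\|\zb\|\le V(\zb)\le M\|\zb\|$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~6.4]{SKD}, with $\beta(t,k)=M\lambda^kt$ and $\sigma(t)=\gamma t$. For $p>1$, the feedback law of \cite{SKD} is defined only for $(\zb,u_0,\ph)$ in a neighborhood of the origin. Let $\Ucal$ be the compact set in which that law takes its values. Since $R\to0$ as $r,\nu\to0$, we can choose $r$ and $\nu$, and then reduce $\mu$, so that the induction keeps the trajectory in this neighborhood.
\end{remark}

\begin{remark}
The term in $\ph$ cannot be dropped from (\ref{eqn:ISS_physical}). For $p=1$, $u_0\equiv0$ and $\zb(0)=0$, one has $\zb(1)=-BTw_e(v_0(0))$, which is nonzero whenever $w_e(v_0(0))\neq0$. This is why the input is $d$, and not $u_0$ alone, both here and in \cite{SKD}.
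\end{remark}

\section{Further Properties of the Controller}\label{sect:further}

\subsection{Uniqueness and Smoothness of the MPC Solution}

Stability did not require a unique or smooth feedback law. For completeness, we show that such a law, obtained in \cite[Proposition~6.2]{SKD} from a global implicit function theorem, also follows from $(*)$. Moreover, it is globally optimal.

\begin{proposition}
Suppose $\bf A.1$ holds, and let $\mathcal Y$ be a bounded open set of data $(\zb,v_0,u_0)$. There is $\mu_0>0$ such that, for data in $\mathcal Y$ and $\|\ph\|_\infty<\mu_0$, the MPC solution is unique, minimizes $J$ globally, and is a smooth function of $(\zb,v_0,u_0,\ph)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:estimate}(i), one open ball $\mathcal B$ contains all MPC solutions for data in $\mathcal Y$ and $\|\ph\|_\infty\le1$. Applying $(*)$ to $\nabla^2J-\Hb$ gives $\mu_0\in(0,1]$ such that $\nabla^2J$ is PD on $\mathcal B$ for data in $\mathcal Y$ and $\|\ph\|_\infty<\mu_0$. Then $J$ is strictly convex on $\mathcal B$, so its global minimizer is its only stationary point there. Near any such data and $\ph$, the classical implicit function theorem gives a smooth branch of stationary points in $\mathcal B$. By uniqueness, this branch is the MPC solution.
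\end{proof}

\subsection{Schur Stability for a General Horizon}

For the weights considered in \cite{SKDlin,SKD}, the hypothesis on $\Ac$ can be checked by inspection.

\begin{proposition}\label{prop:Schur}
Suppose $\bf A.1$ holds and all weights are diagonal. For every $p\in\mathbb N$ and $\tau>0$, the matrix $\Ac$ is Schur stable if and only if $\sum_{s=1}^pQ_{z,s}$ is PD.
\end{proposition}

\begin{proof}
The gain $\Kb$ is determined by the problem with $\ph=0$ and $u_0=0$. This problem decouples over $i$, so we may take $n=1$. Passing to the variables $(z,\tau z',\tau^2\wh w)$ multiplies each weight by a positive number, so we may also take $\tau=1$. Write $\zeta_s:=Q_{w,s}>0$.

Define the PSD matrix $P_s$ by letting $\xi^TP_s\xi$ be the minimum of
\[
 \sum_{j=s}^p\|\zb^{(j)}\|_{Q_j}^2+\sum_{j=s+1}^p\zeta_j\big(\wh w^{(j-1)}\big)^2
\]
given $\zb^{(s)}=\xi$. With $D_s:=\zeta_s+B^TP_sB>0$, dynamic programming gives the usual Riccati recursion \cite{AndersonMoore}:
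\[
 P_p=Q_p,\qquad
 P_{s-1}=Q_{s-1}+A^TP_sA-\frac{A^TP_sBB^TP_sA}{D_s}\quad(2\le s\le p),\qquad
 \Kb=-\frac{B^TP_1A}{D_1}.
\]
If $P_s=\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$, then $D_s=\zeta_s+\frac a4+b+c$ and $B^TP_sA=\big(\frac a2+b,\ \frac a2+\frac{3b}2+c\big)$. As $Q_{s-1}$ is diagonal,
\[
 (P_{s-1})_{12}=a+b-\frac{(\frac a2+b)(\frac a2+\frac{3b}2+c)}{D_s}
 =\frac{\zeta_s(a+b)+\frac12(ac-b^2)}{D_s}.
\]
This is nonnegative if $b\ge0$. Since $(P_p)_{12}=0$, all entries of every $P_s$ are nonnegative.

Now let $a,b,c$ be the entries of $P_1$, and write $\Kb=-(k_1,k_2)$. The characteristic polynomial of $\Ac$ is $\chi(t)=t^2-(2-\frac{k_1}2-k_2)t+1+\frac{k_1}2-k_2$, so
\[
 \chi(0)=\frac{\zeta_1}{D_1},\qquad
 \chi(1)=\frac{a/2+b}{D_1},\qquad
 \chi(-1)=\frac{4\zeta_1+b+2c}{D_1}.
\]
A real monic quadratic $\chi$ has both roots in the open unit disk if and only if $|\chi(0)|<1$ and $\chi(\pm1)>0$ \cite{Jury}. These conditions hold if $a>0$. If $a=0$, then $b=0$ because $P_1$ is PSD, and so $\chi(1)=0$. Thus $\Ac$ is Schur stable exactly when $a>0$.

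Finally, $a$ is the minimal cost from $\zb^{(1)}=(1,0)$. Any nonzero control has positive cost, while zero controls leave the state at $(1,0)$ and cost $\sum_sQ_{z,s}$. Since the minimum is attained, $a>0$ if and only if $\sum_sQ_{z,s}>0$.
\end{proof}

\section{Conclusion}\label{sect:conclusion}

The local ISS theorem of Shen, Kammara and Du follows from the polynomial form of the stationarity equation and an induction in one fixed norm. For diagonal weights, its Schur stability hypothesis holds at every horizon once each spacing error is penalized. Like the original theorem, these results concern the constraint free controller, and the ISS estimate requires sufficiently small drag and friction. The threshold $\mu$ depends on the platoon size, the horizon, the weights and the prescribed bounds, and we have not evaluated it for particular vehicles.

\end{document}
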